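# Sliced Distributional Balancing under Single-Index Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced $L^p$ distributional balancing (SLDB) chooses weights by comparing one-dimensional projections of the covariates. One might therefore expect it to perform well when confounding acts through a single projection. We show that it need not. Fix the dimension $d\ge2$, let the outcome regressions be single-index functions with $s$-Hölder links, and restrict the propensity score only by overlap, with a sufficiently small constant. For every finite $p$, every ridge penalty (zero and data-driven ones included), and any number of directions of order at least $n$, the worst-case error of SLDB is at least of order $n^{-s/d}$. This holds even with uniform covariates and one confounder. The cause is the mean square over directions. If it is replaced by an exactly evaluated $r$th moment, $2\le r<\infty$, the best-tuned worst-case rate is $n^{-1/2}+n^{-s(d+1)/(2d\kappa)}$, where $\kappa=1+(d-1)/r$, whatever the value of $p$. For Lipschitz links, uniform $\sqrt n$-consistency is thus attainable if and only if $r\ge d(d-1)$. Above this threshold, suitably penalised weights attain the semiparametric efficiency bound without outcome modelling or propensity score smoothness.

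## 1 Introduction

Weighting methods adjust for confounding by making the treated and control covariate distributions resemble that of the full sample. Distributional balancing does so by minimising a distance between these distributions, usually a maximum mean discrepancy (MMD) or a Wasserstein distance (Kallus, 2020; Kong et al., 2023; Huling and Mak, 2024; Santra et al., 2026).

Zhang, Chen and Park (2026), henceforth ZCP, proposed a distance built from one-dimensional projections. Their method, SLDB, computes the $L^p$ distance between projected distribution functions and averages its square over directions. They prove $\sqrt n$-consistency for the average treatment effect (ATE), without restricting the smoothness of the propensity score, when the outcome regressions have more than $d/2+\max(1/p,1/2)$ derivatives.

That requirement grows with $d$, although every comparison the method makes is one-dimensional. The most favourable setting for improving it is an outcome regression $g(\theta^\top x)$ with unknown $\theta$, since balancing one slice would then remove all confounding. This suggests the following question.

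> *Does slicing remove the curse of dimensionality when the outcome depends on a single projection? If not, what must be changed, and by how much?*

Our contributions are threefold.

**(a)** *Lower bound.* We construct a law with uniform covariates in which only the first covariate matters, and SLDB has error of order at least $n^{-s/d}$ for an $s$-Hölder link (Theorem 1). The law depends on $n$ and has a small, fixed overlap constant. It defeats all ridge penalties simultaneously, so the result also covers unpenalised energy balancing. For the penalties allowed by ZCP, we also give a counterexample that does not depend on $n$ and permits any overlap constant (Theorem 2).

**(b)** *Sharp threshold.* We replace the mean square over directions by an $r$th moment. With exact integration over directions, we prove an upper bound that matches the lower bound (Theorem 3 and Corollary 1). The exponent $p$ does not affect the rate. The exponent $r$, which ZCP fix at two, must reach $d(d-1)$ before Lipschitz links can be handled at the parametric rate.

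**(c)** *Efficiency.* Above the threshold, suitably penalised weights are efficient for any covariate law on the cube and any propensity score satisfying overlap. In contrast, MMD balancing with a bounded kernel and a non-vanishing penalty remains subject to the $n^{-s/d}$ bound (Proposition 1).

Section 2 gives the setting and earlier results. Section 3 introduces the enlarged family of criteria, Section 4 states the main results, and Section 5 discusses their limits. All proofs are in the Appendices.

## 2 Preliminary

### 2.1 Setup

We observe i.i.d. triples $(X_i,A_i,Y_i)$, $i\le n$, with binary treatment $A_i$. Write $e_a(x)=P(A=a\mid X=x)$ and $\mu_a(x)=\mathbb E(Y\mid A=a,X=x)$.

**Assumption 1** (Covariate Support). $X$ takes values in $\mathcal X=[0,1]^d$, where $d\ge2$ is fixed.

**Assumption 2** (Causal Inference). Consistency and unconfoundedness hold, and $\eta\le e_1\le1-\eta$ for a constant $\eta\in(0,1/2)$.

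The ATE is then $\tau=\mathbb E\{\mu_1(X)-\mu_0(X)\}$. Let $\Omega$ be the set of non-negative weight vectors that sum to one within each arm. Let $F_n$ be the empirical covariate measure and $F_{n,a,w}=\sum_{i:A_i=a}w_i\delta_{X_i}$. We disregard the exponentially unlikely event that an arm is empty.

For a signed measure $\nu$ on $\mathcal X$, put $\nu f=\int f\,d\nu$ and
$$
F_\nu^\theta(t)=\nu\{x:\theta^\top x\le t\},\qquad \|\nu\|_{\mathcal H}=\sup_{\theta\in\mathbb S^{d-1},\,t\in\mathbb R}|F_\nu^\theta(t)|.
$$
Let $\sigma$ be the uniform law on $\mathbb S^{d-1}$, and let $\|v\|_n^2=n^{-1}\sum_iv_i^2$. For $s=j+s'$ with $j$ a non-negative integer and $0<s'\le1$, the norm $\|g\|_{C^s}$ is the sum of the supremum norms of $g,\ldots,g^{(j)}$ and the $s'$-Hölder constant of $g^{(j)}$. Thus $s=1$ means bounded and Lipschitz. Constants $c,C$ may change from line to line.

### 2.2 Sliced Balancing and Existing Results

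ZCP use a ridge penalty $\lambda_n\asymp n^{-\alpha}$ with $0\le\alpha<1/(2d-1)$, and $L_n\gtrsim n/\lambda_n$ random directions. Their Theorem 1 gives $\sqrt n$-consistency under the smoothness condition quoted above. When $\alpha>0$, it also assumes a covariate density bounded above and below. For efficiency, they take $\alpha>0$ and require $1/e_a$ to be as smooth as $\mu_a$.

Efficiency without outcome augmentation is also known for minimax linear weights. Hirshberg et al. (2019) treat kernel classes, and J. Kong (2025) works under Donsker-type conditions. These results place the outcome regression in the class being balanced. Our efficiency statement for $r=\infty$ and Lipschitz links is close in spirit to the latter. For finite $r$, a single-index function need not lie in any multiple of the balanced class, and this is the case of interest here.

The contrast between averaging and maximising over directions is familiar in learning theory. Barron (1993) and Bach (2017) showed that selecting ridge functions can avoid dimensional effects that fixed linear spaces or kernels cannot. Domingo-Enrich and Mroueh (2021) separated the corresponding probability metrics. Max-sliced distances were proposed by Deshpande et al. (2019). Niles-Weed and Shkrob (2026) and Zighem (2026) compare Wasserstein distances with their sliced variants, the latter allowing separate inner and outer exponents.

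Such comparisons show that a criterion can overlook an imbalance. They do not show that its minimiser leaves that imbalance uncorrected. This distinction matters most when there is no penalty, because nothing then visibly discourages correction. We are not aware of an earlier lower bound for sliced balancing that covers all penalties, or of the threshold in $r$.

## 3 Methodology

### 3.1 The Sliced $(p,r)$ Family

For $p\in[1,\infty]$, $r\in[2,\infty]$ and a signed measure $\nu$ of total mass zero, define
$$
\mathcal D(\nu)=\Big\{\int_{\mathbb S^{d-1}}\|F_\nu^\theta\|_{L^p(\mathbb R)}^r\,d\sigma(\theta)\Big\}^{1/r},\tag{1}
$$
with a supremum when $r=\infty$. For $r=2$, $\mathcal D^2$ is the criterion of ZCP. For $p=r=2$, it is proportional to the energy distance. Since $F_\nu^\theta$ vanishes outside an interval of length $\sqrt d$, we have $\mathcal D(\nu)\le\sqrt d\,\|\nu\|_{\mathcal H}$.

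### 3.2 Estimation

For $\lambda\ge0$, let $\widehat w$ minimise over $\Omega$ the objective
$$
\mathcal J(w)=\sum_{a=0}^1\mathcal D^2(F_{n,a,w}-F_n)+\mathcal D^2(F_{n,1,w}-F_{n,0,w})+\lambda\|w\|_2^2,\tag{2}
$$
and set $\widehat\tau=\sum_i\widehat w_i(2A_i-1)Y_i$.

We call (1) the *exact* criterion. The *sampled* criterion replaces $\sigma$ by the empirical law of $L_n\gtrsim n$ independent uniform directions, drawn independently of the data. We write $\mathcal D$ for both. The estimator of ZCP uses the sampled criterion with $r=2$.

### 3.3 Implications of Averaging over Directions

Two quantities govern the analysis:
$$
\kappa=1+\frac{d-1}{r},\qquad b_n=n^{-1/2-1/(2d)}.
$$
The first measures how well $\mathcal D$ controls one fixed projection.

**Lemma 1.** *Let $\mathcal D$ be exact and $0<s<\kappa$. If $\nu$ is a difference of two probability measures on $\mathcal X$, then for every $\theta\in\mathbb S^{d-1}$,*
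$$
\Big|\int g(\theta^\top x)\,d\nu(x)\Big|\le C\|g\|_{C^s}\,\mathcal D(\nu)^{s/\kappa}.
$$

The second is the accuracy to which a random sample can be reweighted on all half-spaces at once.

**Lemma 2.** *Let $(X_i,z_i)$ be i.i.d. in $\mathcal X\times[0,M]$. Put $\widehat Q=n^{-1}\sum_iz_i\delta_{X_i}$ and $Q=\mathbb E\widehat Q$. Let $\widetilde Q$ be either $Q$ itself or another empirical measure of the same form with mean $Q$, possibly dependent on $\widehat Q$. For $0<\varepsilon\le1/2$,*
$$
\mathbb E\min_{v:\,|v_i-z_i|\le\varepsilon z_i}\Big\|\frac1n\sum_iv_i\delta_{X_i}-\widetilde Q\Big\|_{\mathcal H}\le C_dM\varepsilon^{-2}b_n.
$$

This bound has no logarithmic factor, which is essential for Theorem 1. There we use it twice: to construct good weights, and to construct a test function that rules out other weights.

## 4 Theory

### 4.1 Lower Bounds

**Assumption 3** (Single-Index Outcomes). For $a\in\{0,1\}$, $\mu_a(x)=g_a(\theta_a^\top x)$ with $\theta_a\in\mathbb S^{d-1}$ and $\|g_a\|_{C^s}\le1$. Moreover, $\operatorname{Var}(Y\mid A,X)\le1$.

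Let $\mathcal P(s,\eta)$ be the set of laws satisfying Assumptions 1–3. We call a law *one-covariate* if $X$ is uniform, $e_1$ and $\mu_1$ depend only on $x_1$, and $Y=A\mu_1(X)$. Define
$$
\Delta_n(\lambda)=\max\{(\lambda/n)^{1/2},\,b_n\}.
$$

**Theorem 1.** *Fix $p\in[1,\infty)$, $r\in[2,\infty)$ and $s>0$, and let $\mathcal D$ be exact or sampled. There are constants $\eta_0,c>0$, depending only on $(d,p,r,s)$, with the following property. For any sequence $\lambda_n\in[0,1]$ and all large $n$, there is a one-covariate law in $\mathcal P(s,\eta_0)$ under which, with probability at least $0.9$, every minimiser of (2) for every $\lambda\ge\lambda_n$ satisfies:*

*(a) $\tau-\widehat\tau\ge c\,\Delta_n(\lambda_n)^{s/\kappa}$;*

*(b) $\sup_t|(F_{n,1,\widehat w}-F_n)\{x:x_1\le t\}|\ge c\,\Delta_n(\lambda_n)^{1/\kappa}$.*

Taking $r=2$ and $\lambda_n=0$ gives the bound $cn^{-s/d}$ for SLDB, however the penalty is selected. For Lipschitz links this is $n^{-1/d}$, the Wasserstein rate that slicing was meant to avoid. Part (b) shows that the marginal distribution of the only confounder can remain imbalanced at that rate. If independent symmetric noise is added to $Y$, part (a) holds with probability at least $0.45$ for any outcome-free selection of the weights.

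The example makes treatment rare on $k$ thin slabs perpendicular to the first axis. The resulting imbalance can be arranged to have size $1/k$ and to be concentrated on directions within about $1/k$ of that axis. Leaving it in place therefore costs $k^{-1-(d-1)/r}=k^{-\kappa}$. Removing it requires large weights on the few treated units inside the slabs. When $\lambda\ge n^{-1/d}$, the penalty prevents this. When $\lambda<n^{-1/d}$, the criterion itself prevents it, because large atoms increase the average imbalance over directions.

The law in Theorem 1 changes with $n$, whereas the guarantees of ZCP concern a fixed law. The next result gives a fixed counterexample over a range of penalties containing theirs.

**Theorem 2.** *Let $p,r,s$ and $\mathcal D$ be as in Theorem 1, let $\eta\in(0,1/2)$ be arbitrary, and let $\lambda_n\asymp n^{-\alpha}$ with $0\le\alpha<1/d$. For every positive sequence $\zeta_n\to0$, there is a single one-covariate law in $\mathcal P(s,\eta)$ such that*
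$$
\limsup_{n\to\infty}P\big\{|\widehat\tau-\tau|\ge\zeta_n\,n^{-s(1+\alpha)/(2\kappa)}\big\}\ge1/2.
$$

In particular, SLDB with a constant penalty can fail to be $\sqrt n$-consistent whenever $s<(d+1)/2$, even when $d-1$ of the covariates are independent noise.

### 4.2 $\sqrt n$-consistency and Asymptotic Normality

**Theorem 3.** *Fix $p\in[1,\infty]$, $r\in[2,\infty]$, $s>0$ and $\eta\in(0,1/2)$, and let $\mathcal D$ be exact.*

*(a) If $s<\kappa$ and $n^{-1/d}\le\lambda_n\le1$, then uniformly over $\mathcal P(s,\eta)$,*
$$
\widehat\tau-\tau=\mathcal O_p\big\{n^{-1/2}+\Delta_n(\lambda_n)^{s/\kappa}\big\}.
$$

*(b) Let $\lambda_n\asymp n^{-\alpha}$ with $0<\alpha<1/d$ and $(1+\alpha)s>\kappa$. Under each law in $\mathcal P(s,\eta)$, $\sqrt n(\widehat\tau-\tau)\xrightarrow{d}\mathcal N(0,V)$, where $V$ is the efficiency bound of Hahn (1998):*
$$
V=\mathbb E\Big[\sum_{a=0}^1\frac{\operatorname{Var}(Y\mid A=a,X)}{e_a(X)}+\{\mu_1(X)-\mu_0(X)-\tau\}^2\Big].
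$$

Combining Theorems 1 and 3 determines what tuning can achieve.

**Corollary 1.** *Let $p,r<\infty$, let $\mathcal D$ be exact, and let $\eta\le\eta_0$. Among all rules for choosing $\lambda$, the best uniform rate of convergence in probability over $\mathcal P(s,\eta)$ is*
$$
n^{-1/2}+n^{-s(d+1)/(2d\kappa)},
$$
*and $\lambda=n^{-1/d}$ attains it. Uniform $\sqrt n$-consistency is attainable if and only if*
$$
s\ \ge\ \frac{d}{d+1}\Big(1+\frac{d-1}{r}\Big).\tag{3}
$$
*If the inequality is strict, a deterministic choice of $\lambda_n$ gives efficiency at every law in the model.*

For $r=2$, condition (3) reads $s\ge d/2$. For $s=1$, it reads $r\ge d(d-1)$. The table evaluates the corollary at $d=10$, the dimension in the simulations of ZCP.

| $r$ | Best rate, $s=1$ | Best rate, $s=2$ | Smallest $s$ giving $n^{-1/2}$ |
|---|---|---|---|
| 2 (SLDB) | $n^{-0.1}$ | $n^{-0.2}$ | $5$ |
| 9 | $n^{-0.275}$ | $n^{-1/2}$ | $20/11$ |
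| 90 | $n^{-1/2}$ | $n^{-1/2}$ | $1$ |

**Remark 1** (Other outcome models). By linearity of the bias, Theorem 3 extends to sums of a fixed number of single-index functions. For $p=r=\infty$, part (b) also holds for links of bounded variation and every $0<\alpha<1/d$. In that case, Lemma 1 is replaced by $|\int g(\theta^\top x)\,d\nu|\le\operatorname{TV}(g)\|\nu\|_{\mathcal H}$.

### 4.3 Comparison with Kernel Balancing

With a non-vanishing penalty, changing the kernel cannot reproduce the gain from large $r$.

**Proposition 1.** *Fix $s,\lambda_0>0$. In (2), let $\mathcal D$ be the MMD of a deterministic, continuous, positive semidefinite kernel $K_n$ with $K_n(x,x)\le1$. There are $\eta_1,c>0$, depending only on $(d,s,\lambda_0)$, such that for all large $n$, some law in $\mathcal P(s,\eta_1)$ gives $\tau-\widehat\tau\ge cn^{-s/d}$ for all $\lambda\ge\lambda_0$, with probability at least $0.9$.*

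## 5 Discussion

When the propensity score is unrestricted, single-index structure does not free SLDB from a smoothness requirement proportional to $d$. Varying $p$ takes the criterion outside the MMD class but leaves the rate unchanged. Varying $r$ does change it, and (3) says how far $r$ must be raised.

Three limitations remain. First, the lower bounds use rough propensity scores. They address the setting of ZCP's $\sqrt n$-consistency result and do not exclude better rates when $1/e_a$ is smooth. Second, for penalties of order $n^{-1/d}$ or smaller, our counterexample depends on $n$ and needs a small overlap constant. Third, the upper bounds assume exact integration over directions. For $p=r=\infty$, problem (2) is a convex quadratic programme with $\mathcal O(n^d)$ constraints, so we do not claim the computational scalability of SLDB.

## Appendix A: Auxiliary Results

For a measure $\nu$ of mass zero on $\mathcal X$ and a Lipschitz function $G$, integration by parts gives
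$$
\Big|\int G(\theta^\top x)\,d\nu\Big|\le\|G'\|_\infty\|F_\nu^\theta\|_1\le\sqrt d\,\|G'\|_\infty\|F_\nu^\theta\|_p.\tag{4}
$$
Write $\langle y\rangle=(1+|y|^2)^{1/2}$. If $\theta\sim\sigma$, then $y=(\theta_2,\ldots,\theta_d)/\theta_1$ has the Cauchy density $c_d\langle y\rangle^{-d}$ on $\mathbb R^{d-1}$.

### A.1 Proof of Lemma 1

Rotate so that $\theta$ is the first axis, and write $x=(x_1,x')$ with $|x|\le\sqrt d$. After multiplication by a fixed smooth cutoff, we may assume that $g$ has compact support. Its Littlewood–Paley decomposition $g=\sum_{j\ge0}G_j$ consists of Schwartz functions with spectrum in $[-2^j,2^j]$ and
$$
\|G_j\|_\infty\le C2^{-js}\|g\|_{C^s},\qquad \|G_j'\|_\infty\le2^j\|G_j\|_\infty.
$$

Choose a Schwartz function $\omega$ on $\mathbb R^{d-1}$ whose Fourier transform equals one on the ball of radius $\sqrt d$. Put $\omega_j(y)=2^{j(d-1)}\omega(2^jy)$. Fourier inversion of $G_j$ gives
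$$
G_j(x_1)=\int G_j(x_1+y^\top x')\,\omega_j(y)\,dy\qquad(|x'|\le\sqrt d).
$$
The integrand is a ridge function in the direction $\theta(y)=(1,y)/\langle y\rangle$. By (4) and Hölder's inequality, with $1/r+1/r'=1$,
$$
\begin{aligned}
\Big|\int G_j(x_1)\,d\nu\Big|&\le C\|G_j'\|_\infty\int|\omega_j(y)|\langle y\rangle\|F_\nu^{\theta(y)}\|_p\,dy\\
&\le C\|G_j'\|_\infty\big\|\omega_j\langle\cdot\rangle^{1+d/r}\big\|_{r'}\mathcal D(\nu)\le C2^{j\kappa}\|G_j\|_\infty\mathcal D(\nu).
\end{aligned}
$$
The left side is also at most $2\|G_j\|_\infty$. The lemma follows because $\sum_j2^{-js}\min(1,2^{j\kappa}\mathcal D)\le C\mathcal D^{s/\kappa}$ for $0<s<\kappa$. ∎

### A.2 Proof of Lemma 2

We use the theorem of Matoušek (1995): any $v$ points in $\mathbb R^d$ admit signs $\chi_i\in\{-1,1\}$ such that, for every closed half-space $H$,
$$
\Big|\sum_{i:x_i\in H}\chi_i\Big|\le C_dv^{1/2-1/(2d)}=C_dvb_v.\tag{5}
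$$
Let $\mathcal H$ be the set of finite sums $\sum_jc_j\mathbf 1_{H_j}$ of half-space indicators with $\sum_j|c_j|\le1$. Then $\|\nu\|_{\mathcal H}=\sup_{f\in\mathcal H}\nu f$.

*Step 1: completing partial labellings.* This argument is due to Alon et al. (2021). A class $\mathcal G\subset\{0,1,*\}^N$ shatters a set of coordinates if it realises every binary pattern there. Suppose that $\mathcal G$ is non-empty and shatters no set larger than $v\le N$. We claim that there is a family $\mathcal S$ of subsets with
$$
\log|\mathcal S|\le C\sum_{j\le v}\log^2(3N/j),\tag{6}
$$
such that each $h\in\mathcal G$ has some $S\in\mathcal S$ containing all its ones and none of its zeros.

Let $\operatorname{sh}(\mathcal G)$ count the shattered sets, including the empty set when $\mathcal G$ is non-empty. Let $\mathcal G_{i,b}=\{h\in\mathcal G:h_i=b\}$. Then
$$
\operatorname{sh}(\mathcal G)\ge\operatorname{sh}(\mathcal G_{i,0})+\operatorname{sh}(\mathcal G_{i,1}),
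$$
because a set shattered by both subclasses is shattered by $\mathcal G$ both with and without $i$.

Given $h$, scan $i=1,\ldots,N$, maintaining a current class that starts as $\mathcal G$. At coordinate $i$, guess the label whose subclass has the larger count, breaking ties by a fixed rule. If $h_i$ equals the guess or $*$, output the guess. Otherwise, output $h_i$ and restrict the current class to that label.

Each restriction at least halves the count, which stays positive because the current class contains $h$. There are therefore at most $R=\lfloor\log_2\sum_{j\le v}\binom Nj\rfloor$ restrictions, and their positions determine the output. If $v=0$, there is one output. Otherwise $v\le R\le\min\{N,v\log_2(3N/v)\}$, and there are at most $(3N/R)^R$ outputs. This proves (6).

*Step 2: level sets.* Fix $2n$ points and $0<\epsilon\le1/2$. For $u\in(0,1)$ and $f\in\mathcal H$, label a point $1$ if $(1-\epsilon)f>u$, label it $0$ if $f\le u$, and label it $*$ otherwise. Let $\mathcal S_u$ be the family from Step 1. Each labelling is realised on an interval of values of $u$, so $\mathcal S_u$ can be taken piecewise constant.

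If $v$ points are shattered, choose $f$ realising the signs in (5). Then
$$
v\epsilon u/2\le\sum_i\chi_i\{f(x_i)-u-\epsilon u/2\}\le Cvb_v.
$$
Hence $u\le Cb_j/\epsilon$ for every $j\le v$. Since $(d+1)/(2d)<1$,
$$
\int_0^1\log|\mathcal S_u|\,du\le\frac C\epsilon\sum_{j\le2n}b_j\log^2(6n/j)\le\frac{Cnb_n}{\epsilon}.\tag{7}
$$

*Step 3: relative deviations.* Let $\widehat Q^*$ be an independent copy of $\widehat Q$. Condition on the $n$ unordered pairs of marked observations, so that only independent swaps within pairs remain random. Integrating over level sets gives
$$
\sup_{f\in\mathcal H}\{(1-\epsilon)\widehat Qf_+-(1+\epsilon)\widehat Q^*f_+\}\le\int_0^1\max_{S\in\mathcal S_u}\{\widehat Q(S)-(1+\epsilon)\widehat Q^*(S)\}\,du.\tag{8}
$$

For fixed $S$, put $D_S=n(\widehat Q-\widehat Q^*)(S)$, $N_S=n(\widehat Q+\widehat Q^*)(S)$ and $q=\epsilon/(2+\epsilon)$. The expression being maximised equals $(1+\epsilon/2)(D_S-qN_S)/n$. Here $N_S$ is fixed, and $D_S$ is a Rademacher sum whose squared coefficients sum to at most $MN_S$. Therefore
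$$
\mathbb E\exp\{2q(D_S-qN_S)/M\}\le1.
$$
The expected maximum in (8) is thus at most $CM\log|\mathcal S_u|/(n\epsilon)$. By (7), the left side of (8) has expectation at most $CM\epsilon^{-2}b_n$.

By Jensen's inequality, this bound persists when either empirical measure is replaced by $Q$. Taking $\epsilon=\varepsilon/16$ and rearranging the two resulting inequalities, we find that
$$
Z=\sup_{f\in\mathcal H}\{|(\widehat Q-Q)f_+|-(\varepsilon/4)Qf_+\}
$$
satisfies $\mathbb EZ\le CM\varepsilon^{-2}b_n$. The same holds for the analogous quantity $\widetilde Z$.

*Step 4: duality.* By the minimax theorem, the minimum in the lemma equals
$$
\sup_{f\in\mathcal H}\{(\widehat Q-\widetilde Q)f-\varepsilon\widehat Q|f|\}.
$$
Applying Step 3 to $f$ and $-f$ gives
$$
(\widehat Q-\widetilde Q)f\le\tfrac\varepsilon2Q|f|+2Z+2\widetilde Z,\qquad \varepsilon\widehat Q|f|\ge\tfrac\varepsilon2Q|f|-2Z.
$$
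The minimum is therefore at most $4Z+2\widetilde Z$. ∎

### A.3 Weights That Leave Slabs Uncorrected

Partition $[0,1)$ into consecutive intervals $I_0,\ldots,I_{2d}$ of length $\beta=1/(2d+1)$, and set
$$
u_0=\binom{2d}{d}^{-1}\sum_{l=0}^{2d}(-1)^{l-d}\binom{2d}{l}\mathbf 1_{I_l}.
$$
Then $|u_0|\le1$ and $u_0=1$ on $I_d$. As a difference of order $2d$, $u_0$ is orthogonal to polynomials of degree below $2d$. A *$k$-pattern* is a function
$$
u(t)=\sum_{j=0}^{k-1}c_ju_0(kt-j),\qquad |c_j|\le1.
$$
Write $u_k$ for the pattern with all $c_j=1$, and call the intervals $[j/k,(j+1)/k)$ *cells*.

**Lemma 3.** *Fix an arm $a$, a function $0\le\gamma\le M$, and $\varepsilon_n\in(0,1/2]$ with $\varepsilon_n^{-2}b_n\to0$. Suppose that either*

*(i) $e_a\gamma=1$, in which case put $k=\infty$; or*

*(ii) $X$ is uniform, $p,r<\infty$, and $e_a\gamma=1-u(x_1)$ for a $k$-pattern $u$.*

*Then there are non-negative weights $w^\circ$ on arm $a$, summing to one, such that*
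$$
\max_{i:A_i=a}|nw_i^\circ-\gamma(X_i)|\le M\varepsilon_n+o_p(1),\qquad \mathcal D(F_{n,a,w^\circ}-F_n)=\mathcal O_p(k^{-\kappa}+\varepsilon_n^{-2}b_n).
$$
*For fixed $(d,p,r,M)$, these bounds are uniform in the law, $\gamma$ and $k$. They hold for both the exact and the sampled criterion.*

*Proof.* In case (i), put $X_i'=X_i$. In case (ii), obtain $X_i'$ by redrawing the first coordinate of $X_i$ within its cell, with density proportional to $1-u$. In both cases $X_i'$ has law $e_a\gamma\,dP_X$. Let $F_n'$ be its empirical measure.

Apply Lemma 2 with $z_i=\mathbf 1(A_i=a)\gamma(X_i)$ and $\widetilde Q=F_n'$. Since some half-space contains $\mathcal X$, the resulting measure has mass $1+\mathcal O_p(\varepsilon_n^{-2}b_n)$. Normalising it gives weights that satisfy the first claim and
$$
\|F_{n,a,w^\circ}-F_n'\|_{\mathcal H}=\mathcal O_p(\varepsilon_n^{-2}b_n).
$$

It remains to show that $\mathbb E\mathcal D(F_n-F_n')\le C(k^{-\kappa}+b_n)$ in case (ii). The sampled $\mathcal D^r$ is unbiased for the exact one, so it suffices to treat the exact criterion.

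The mean of $F_n-F_n'$ is $\nu=u(x_1)\,dx$. Let $U_m$ be the $m$-fold antiderivative of $u$ that vanishes on the negative half-line. For $m\le d$, the moment conditions confine the contribution of each cell to that cell, so $\|U_m\|_\infty\le k^{-m}$. With $y_j=\theta_j/\theta_1$,
$$
F_\nu^\theta(t)=\pm\int_{[0,1]^{d-1}}U_1\Big(t/\theta_1-\sum_{j\ge2}y_jx_j\Big)dx_2\cdots dx_d.
$$
Integrating explicitly in $x_j$ replaces $U_m$ by a difference of two values of $U_{m+1}$, divided by $y_j$. Doing so for those $j$ with $k|y_j|>2$ gives
$$
\|F_\nu^\theta\|_\infty\le k^{-1}\prod_{j\ge2}\min\{1,2/(k|y_j|)\}.
$$
The density of $y$ is bounded and $r\ge2$. Hence $\mathcal D(\nu)^r\le Ck^{-r-(d-1)}$, that is, $\mathcal D(\nu)\le Ck^{-\kappa}$.

For the fluctuation, fix $(\theta,t)$. Given the other coordinates, at most one cell allows redrawing to move a point across the hyperplane $\theta^\top x=t$. Thus $\mathbf 1(\theta^\top X_i\le t)-\mathbf 1(\theta^\top X_i'\le t)$ is non-zero with probability at most $1/k$. Rosenthal's inequality of order $\max(p,r)$, followed by Jensen's inequality and Fubini's theorem, gives
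$$
\mathbb E\mathcal D(F_n-F_n'-\nu)\le C\{(kn)^{-1/2}+n^{-1}\}.
$$
Finally, $n^{-1}\le b_n$, and since $\kappa\le(d+1)/2$,
$$
(kn)^{-1/2}=\{k^{-(d+1)/2}\}^{1/(d+1)}b_n^{d/(d+1)}\le k^{-\kappa}+b_n.\qquad∎
$$

### A.4 Identifying the Optimal Weights

**Lemma 4.** *Let the law of $X$ and the bounded functions $\gamma_0,\gamma_1$ be fixed, while $e_1$ may vary with $n$. Put $\Gamma_i=\gamma_{A_i}(X_i)$ and let $0<\lambda_n=\mathcal O(1)$. Suppose that some $w^\circ\in\Omega$ satisfies $\|nw^\circ-\Gamma\|_n=o_p(1)$ and $\mathcal D^2(F_{n,a,w^\circ}-F_n)=o_p(\lambda_n/n)$ for both arms. Then $\|n\widehat w-\Gamma\|_n=o_p(1)$.*

*Proof.* The inequality $\mathcal J(\widehat w)\le\mathcal J(w^\circ)$ gives $\|n\widehat w\|_n^2\le\|nw^\circ\|_n^2+o_p(1)$. It also gives $\mathcal D(\nu_a)=o_p(1)$ for $\nu_a=F_{n,a,\widehat w}-F_{n,a,w^\circ}$. Expanding the square,
$$
\|n\widehat w-nw^\circ\|_n^2\le-2\sum_a\nu_a\gamma_a+o_p(1).\tag{9}
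$$

For each $j$, the homogeneous polynomial $\theta\mapsto\int(\theta^\top x)^jd\nu_a$ has root mean square at most $C_j\mathcal D(\nu_a)$ over the directions used, by (4). On this finite-dimensional space, the $L^2(\sigma)$ norm controls the coefficients. By the law of large numbers, so does its sampled version, with probability tending to one. Hence $\nu_a\pi=o_p(1)$ for every fixed polynomial $\pi$.

By the Cauchy–Schwarz inequality, $|\nu_a(\gamma_a-\pi)|\le\mathcal O_p(1)\|\gamma_a-\pi\|_{L^2(F_n)}$, where the first factor does not depend on $\pi$. Polynomials are dense in $L^2(P_X)$, so $\nu_a\gamma_a=o_p(1)$. Now apply (9). ∎

## Appendix B: Proofs of the Lower Bounds

Fix a smooth function $0\le h_0\le1$, supported in the interior of $I_d$, with $m_0=\int h_0>0$. Put $h_k(t)=\sum_{j=0}^{k-1}h_0(kt-j)$. Then $\int h_k=m_0\le\beta$ and $\|k^{-s}h_k\|_{C^s}\le C$.

### B.1 Proof of Theorem 1

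In this proof, $C$ does not depend on $\eta$ or $\lambda$. We use finitely many probabilistic bounds, none of which involves $\lambda$. Their constants are chosen so that the total failure probability is below $0.1$ for large $n$.

*Step 1: the law.* Let $k=\lceil\Delta_n(\lambda_n)^{-1/\kappa}\rceil$ and $B=\{x\in\mathcal X:kx_1\bmod1\in I_d\}$. Take $X$ uniform and
$$
e_1=\eta\mathbf 1_B+\tfrac12\mathbf 1_{B^c},\qquad \mu_1(x)=c_0k^{-s}h_k(x_1),\qquad \mu_0=0,
$$
where $c_0$ is small enough for Assumption 3. Let $T=\{i:A_i=1,X_i\in B\}$ and $m=|T|$. With probability tending to one, $1\le m\le\eta n$ and $F_n(B)\ge\beta/2$. We will prove that
$$
\widehat w(T):=\sum_{i\in T}\widehat w_i\le C\eta^{1/4}.\tag{10}
$$

*Step 2: a competitor.* Take $\gamma_1=2\{1-u_k(x_1)\}$ and $\gamma_0=1/e_0$. Both are bounded by $4$. Moreover, $e_1\gamma_1=1-u_k(x_1)$, since both sides vanish on $B$. Lemma 3 with $\varepsilon_n=1/2$ gives $w^\circ\in\Omega$ such that, for all $\lambda\ge\lambda_n$,
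$$
\mathcal J(\widehat w)\le\mathcal J(w^\circ)\le C(b_n^2+\lambda/n).\tag{11}
$$

If $\lambda/n\ge b_n^2$, then (11) gives $\|\widehat w\|_2^2\le C/n$. Hence $\widehat w(T)\le\sqrt m\|\widehat w\|_2\le C\sqrt\eta$, which proves (10). Otherwise, $\nu=F_{n,1,\widehat w}-F_n$ satisfies
$$
\mathcal D(\nu)\le Cb_n.\tag{12}
$$
Steps 3 and 4 treat this second case.

*Step 3: a test function for $T$.* Given $T$, the points $(X_i)_{i\in T}$ are i.i.d. from the uniform law $Q_B$ on $B$. By Lemma 2, there are $v_i\in[1/2,3/2]$, depending only on the data, such that
$$
\rho=\sum_{i\in T}v_i\delta_{X_i}-mQ_B\quad\text{satisfies}\quad\|\rho\|_{\mathcal H}\le Cm^{(d-1)/(2d)}\le C\eta^{1/4}nb_n.\tag{13}
$$
Let $\ell=n^{-1/d}$ and $\phi(x)=\exp(-|x|^2/2)$. Define
$$
f(x)=\int\phi\{(x-y)/\ell\}\,d\rho(y)=f_1(x)-f_2(x),
$$
where $f_1$ comes from the atoms of $\rho$ and $f_2$ from $mQ_B$.

We have $f_1\ge0$ everywhere and $f_1(X_i)\ge1/2$ for $i\in T$. Also $0\le f_2\le Cm\ell^d\le C\eta$. Separating equal and distinct indices,
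$$
\mathbb EF_nf_1\le\frac3{2n}\sum_{i,j}\mathbb E\big[\mathbf 1(i\in T)\phi\{(X_j-X_i)/\ell\}\big]\le C\eta(1+n\ell^d)\le C\eta.
$$
By Markov's inequality, we may assume $F_nf_1\le C\eta$. Since the weights are non-negative,
$$
\nu f\ge\tfrac12\widehat w(T)-C\eta.\tag{14}
$$

*Step 4: the criterion controls the test function.* Let $R$ be the length of a standard Gaussian vector in $\mathbb R^d$, and put $\psi(t)=\mathbb E\cos(Rt)$. Then $\phi(x)=\int\psi(\theta^\top x)\,d\sigma(\theta)$.

Both $\psi$ and $\psi'$ vanish at infinity. Up to constants, $\psi'$ and $\psi''$ are the Fourier transforms of $z|z|^{d-1}e^{-z^2/2}$ and $|z|^{d+1}e^{-z^2/2}$. These functions have integrable second derivatives, so $\psi',\psi''\in L^1(\mathbb R)$. Integrating by parts,
$$
f(x)=\int G_\theta(\theta^\top x)\,d\sigma(\theta),\qquad G_\theta(t)=\int\ell^{-1}\psi'\{(t-z)/\ell\}F_\rho^\theta(z)\,dz.
$$
Consequently, $\|G_\theta\|_\infty\le C\|\rho\|_{\mathcal H}$ and $\|G_\theta'\|_\infty\le C\ell^{-1}\|\rho\|_{\mathcal H}$.

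For the exact criterion, (4), (12) and (13) now give
$$
\nu f\le C\ell^{-1}\|\rho\|_{\mathcal H}\mathcal D(\nu)\le C\eta^{1/4}n^{1+1/d}b_n^2=C\eta^{1/4}.\tag{15}
$$

For the sampled criterion, (15) holds with $f$ replaced by $f_L(x)=L_n^{-1}\sum_lG_{\theta_l}(\theta_l^\top x)$. Condition on the data and apply Hoeffding's inequality at each sample point. With probability tending to one,
$$
\max_i|f_L(X_i)-f(X_i)|\le Cnb_n\sqrt{\log n/L_n}=o(1).
$$
Thus (15) holds for $f$ up to $o(1)$. Together with (14), this proves (10) for large $n$.

*Step 5: conclusion.* Choose $\eta=\eta_0$ so small that (10) gives $\widehat w(T)\le m_0/4$. Then
$$
\tau=c_0k^{-s}m_0,\qquad \widehat\tau\le c_0k^{-s}\widehat w(T)\le\tau/4.
$$
Since $k\le2\Delta_n(\lambda_n)^{-1/\kappa}$, part (a) follows.

Next, $F_n(B)-F_{n,1,\widehat w}(B)\ge\beta/4$. One of the $k$ slabs of $B$ therefore has imbalance at least $\beta/(4k)$. The marginal distribution functions then differ by at least $\beta/(8k)$ somewhere, which proves (b). ∎

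### B.2 Proof of Theorem 2

Put $\Delta_n=(\lambda_n/n)^{1/2}$ and $t_n=\zeta_nn^{-s(1+\alpha)/(2\kappa)}$. Since $\alpha<1/d$, we have $b_n=o(\Delta_n)$. We build the law by successive perturbations.

*One perturbation.* Let $\bar e\in(\eta,1-\eta)$ be a step function of $x_1$, constant on cells of length $1/k_0$. Let $\bar g$ be a link, and fix a small amplitude $\epsilon>0$. Choose multiples $k=k_n$ of $k_0$ such that $k_n\Delta_n^{1/\kappa}\to\infty$ so slowly that $t_n=o(k_n^{-s})$. Define
$$
e_1=\bar e+\epsilon\bar e(1-\bar e)u_k,\qquad \gamma_1=1/\bar e,\qquad\gamma_0=1/(1-\bar e).
$$
Then $e_1\gamma_1=1+\epsilon(1-\bar e)u_k$ and $e_0\gamma_0=1-\epsilon\bar eu_k$, so Lemma 3(ii) applies in both arms.

Let $\varepsilon_n\to0$ slowly enough that $\varepsilon_n^{-2}b_n=o(\Delta_n)$. The weights from Lemma 3 then satisfy the hypotheses of Lemma 4, so $\|n\widehat w-\Gamma\|_n=o_p(1)$. By the Cauchy–Schwarz and Chebyshev inequalities, and because $u_k=1$ on the support of $h_k$,
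$$
\sum_{i:A_i=1}\widehat w_ih_k(X_{i1})-m_0=\epsilon\int(1-\bar e)h_k+o_p(1)\ge\epsilon\eta m_0+o_p(1).
$$

Consider the two links $g_\pm=\bar g\pm\epsilon k^{-s}h_k$. They lead to the same weights. Their estimation errors therefore differ by at least $\epsilon^2\eta m_0k^{-s}\ge4t_n$, with probability tending to one. For one of the two signs,
$$
P(|\widehat\tau-\tau|\ge2t_n)\ge1/2-o(1).\tag{16}
$$

*Iteration.* Start from $\bar e=1/2$ and $\bar g=0$. At stage $j$, first choose an amplitude $\epsilon_j$. Then choose $n_j>n_{j-1}$ and a sign for which the probability in (16) is at least $1/2-1/j$. The new propensity score is again a step function on a regular grid, so the construction can continue.

Choose the amplitudes with a small enough sum that the limiting law belongs to $\mathcal P(s,\eta)$, and such that for every $j$,
$$
\sum_{l>j}\epsilon_l\le\min\{1/(jn_j),\,t_{n_j}/2\}.
$$
The stages after $j$ change the law of $(X_i,A_i)_{i\le n_j}$ by at most $1/j$ in total variation. They change the link by at most $t_{n_j}/2$ uniformly, and hence change $\widehat\tau-\tau$ by at most $t_{n_j}$ for given weights. Under the limiting law, $P(|\widehat\tau-\tau|\ge t_{n_j})\ge1/2-2/j$ at sample size $n_j$. ∎

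### B.3 Proof of Proposition 1

We select a direction by an orthogonality argument of the kind used by Barron (1993). Let $k=\lceil(3n)^{1/d}\rceil$. At least $k^d(1-\sum_{j\ge2}j^{-2})\ge n$ vectors $\xi\in\{1,\ldots,k\}^d$ have coordinates with greatest common divisor one. These vectors are pairwise non-parallel.

Set $u_\xi(x)=1$ if $\xi^\top x\bmod1<1/2$, and $u_\xi(x)=-1$ otherwise. For uniform $X$, these functions are centred and pairwise independent, hence orthonormal. The integral operator of $K_n$ has trace at most one. Some $\xi$ therefore satisfies $\mathcal D^2(u_\xi\,dx)\le1/n$.

Take $B=\{u_\xi=1\}$, and define $e_1$ and $T$ as in Appendix B.1. Put $\gamma_1=2(1-u_\xi)$ and $\gamma_0=1/e_0$. By independence in the kernel's Hilbert space,
$$
\mathbb E\,\mathcal D^2\Big(n^{-1}\sum_{i:A_i=a}\gamma_a(X_i)\delta_{X_i}-F_n\Big)\le C/n.
$$
Normalising each arm changes the MMD by $\mathcal O_p(n^{-1/2})$. Hence, with probability at least $0.95$, $\mathcal J(\widehat w)\le C(1+\lambda)/n$ for all $\lambda$, with $C$ independent of $\eta$. For $\lambda\ge\lambda_0$ and $|T|\le\eta n$, this gives $\widehat w(T)\le C\sqrt\eta$.

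Finally, let $\mu_0=0$ and $Y=A\mu_1(X)$, where $\mu_1(x)=c_0|\xi|^{-s}h(\xi^\top x)$. Here $h$ is a fixed non-negative, non-zero, smooth function of period one, supported in $(0,1/2)+\mathbb Z$. For small $\eta$, we get $\widehat\tau\le\tau/2$, while $\tau\ge cn^{-s/d}$. ∎

## Appendix C: Proofs of the Upper Bounds

### C.1 Proof of Theorem 3

Write $R_i=Y_i-\mu_{A_i}(X_i)$ and $\nu_a=F_{n,a,\widehat w}-F_n$. Then
$$
\widehat\tau-\tau=(\nu_1\mu_1-\nu_0\mu_0)+\sum_i\widehat w_i(2A_i-1)R_i+\{F_n(\mu_1-\mu_0)-\tau\}.\tag{17}
$$

*(a)* Apply Lemma 3(i) with $\gamma_a=1/e_a$ and $\varepsilon_n=1/2$. Since $b_n^2\le\lambda_n/n$, we obtain $\mathcal J(\widehat w)=\mathcal O_p(\lambda_n/n)$. Thus
$$
\mathcal D(\nu_a)=\mathcal O_p\{(\lambda_n/n)^{1/2}\},\qquad\|\widehat w\|_2^2=\mathcal O_p(1/n).
$$
By Lemma 1, the first term in (17) is $\mathcal O_p\{(\lambda_n/n)^{s/(2\kappa)}\}$. Given covariates and treatments, the second is centred with variance at most $\|\widehat w\|_2^2$. The third is a centred mean of bounded variables. All these bounds are uniform over $\mathcal P(s,\eta)$.

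*(b)* Choose $s'\le s$ with $\kappa/(1+\alpha)<s'<\kappa$. The preceding argument, applied with $s'$, shows that the first term in (17) is $o_p(n^{-1/2})$.

Since $\alpha<1/d$, we can choose $\varepsilon_n\to0$ with $\varepsilon_n^{-4}b_n^2=o(\lambda_n/n)$. Lemmas 3(i) and 4 then give $\|n\widehat w-\Gamma\|_n=o_p(1)$ for $\Gamma_i=1/e_{A_i}(X_i)$. By a conditional variance bound, replacing $\widehat w_i$ by $\Gamma_i/n$ in the second term of (17) changes it by $o_p(n^{-1/2})$. Therefore
$$
\widehat\tau-\tau=\frac1n\sum_i\Big\{\frac{(2A_i-1)R_i}{e_{A_i}(X_i)}+\mu_1(X_i)-\mu_0(X_i)-\tau\Big\}+o_p(n^{-1/2}).
$$
The summands are i.i.d. and centred with variance $V$, so the central limit theorem applies. ∎

### C.2 Proof of Corollary 1

Put $s^*=d\kappa/(d+1)$, so that $s^*<\kappa$ and $b_n^{s^*/\kappa}=n^{-1/2}$. Theorem 3(a), applied with smoothness $\min(s,s^*)$ and $\lambda_n=n^{-1/d}$, gives the upper bound.

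Theorem 1 with $\lambda_n=0$ gives the lower bound $cb_n^{s/\kappa}$ for every tuning rule. The lower bound of order $n^{-1/2}$ holds for any estimator, because the model contains a Gaussian location family with constant regressions.

If $s>s^*$, some $\alpha\in(0,1/d)$ satisfies $(1+\alpha)s>\kappa$, and Theorem 3(b) gives efficiency. ∎
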